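\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{\textbf{A Short Proof of the Mar\v{c}enko--Pastur Law for the Multivariate Kendall-$\tau$ Matrix}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $K_n$ be the multivariate Kendall-$\tau$ matrix of $n$ observations $X_i=\mu+\Sigma^{1/2}Z_i$ in dimension $p$. A theorem of Wu states that the empirical spectral distribution of $\frac12(\tr\Sigma)K_n$ converges almost surely to a generalized Mar\v{c}enko--Pastur law when $p/n\to y\in(0,1)$. We give a short proof that assumes no result from random matrix theory. The Kendall matrix and the sample covariance matrix are combinations of the same rank-one projections, so the triangle inequality for the trace norm reduces their comparison to the variance of one squared distance. The proof covers every $y\in(0,\infty)$, and a short supplement removes the fourth moment assumption.
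\end{abstract}

\section{Introduction}
\subsection{Background}

When the dimension is proportional to the sample size, the spectrum of a sample covariance matrix has a deterministic limit. This was found by Mar\v{c}enko and Pastur \cite{MP}. Silverstein \cite{Silverstein} proved almost sure convergence for a general population covariance, Bai and Zhou \cite{BaiZhou} relaxed the independence of the coordinates, and Yaskov \cite{Yaskov} gave a short proof in the isotropic case.

Similar limits are known for several normalized and robust statistics. Jiang \cite{Jiang} treated the sample correlation matrix, and Bandeira, Lodhia and Rigollet \cite{BLR} the coordinatewise Kendall correlation matrix. The spatial-sign covariance matrix, a sum of independent rank-one projections when the center is known, was studied by Li, Wang, Yao and Zhou \cite{LWYZ} and by Chen and Wang \cite{ChenWang}. Ghosh, Mukherjee and Talukdar \cite{GMT} considered covariance matrices of pairwise differences with bounded weights, for isotropic data.

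The multivariate Kendall-$\tau$ matrix \cite{ChoiMarden,HanLiu} gives the difference $X_i-X_j$ the unbounded weight $\|X_i-X_j\|^{-2}$. Its limiting spectral distribution is due to Wu \cite{Wu}, whose proof is the only earlier one we know. Wu writes the sample covariance matrix as a sum over pairs and compares it with the Kendall matrix. The comparison uses a Frobenius norm inequality when $\Sigma=I$ and the spectral norm in general. In both cases it requires all $\binom n2$ distances $\|X_i-X_j\|$ to concentrate simultaneously. For general $\Sigma$ this involves truncation and renormalization, a maximal law of large numbers, moments of growing order, and a bound on the largest sample eigenvalue.

This paper keeps Wu's sum over pairs but makes the comparison in the trace norm, and only in expectation. The random denominators then disappear and a single pair of observations remains, so none of those four tools is needed. Almost sure convergence follows from the bounded differences inequality, applied to the Kendall matrix itself; its use for spectral distributions is standard, see \cite{GL}. These are Steps 1 and 2 of the proof. To be self-contained, we also derive the covariance limit in Steps 3 and 4. That part is the classical leave-one-out argument of \cite{Silverstein,BaiZhou}, taken in expectation as in \cite{Yaskov}, with the familiar device of working on the negative real axis. We claim no novelty for it.

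\subsection{Notation and Preliminaries}

For vectors $X_1,\dots,X_n$ of dimension $p=p(n)$, the sample multivariate Kendall-$\tau$ matrix is
\begin{equation}\label{eq:K}
K_n=\frac{2}{n(n-1)}\sum_{i<j}u_{ij}u_{ij}^*,\qquad u_{ij}=\frac{X_i-X_j}{\|X_i-X_j\|},
\end{equation}
where we put $u_{ij}=0$ if $X_i=X_j$. The star is the conjugate transpose, which is the ordinary transpose for real data.

We write $\|A\|$ for the spectral norm and $\|A\|_1$ for the trace norm, the sum of the singular values. Besides the triangle inequality, we use only
\[
\|vv^*\|_1=\|v\|^2,\qquad |\tr(AB)|\le\|A\|\,\|B\|_1 .
\]

The \emph{Stieltjes transform} of a probability distribution $F$ on $[0,\infty)$ is
\[
m_F(z)=\int\frac{dF(\lambda)}{\lambda-z},\qquad z\in\Omega=\mathbb C\setminus[0,\infty).
\]
It is holomorphic on $\Omega$, and its values on $\mathbb C^+=\{\im z>0\}$ determine $F$ by the inversion formula. The \emph{empirical spectral distribution} (ESD) $F^A$ of a positive semidefinite $p\times p$ matrix $A$ puts mass $1/p$ at each eigenvalue. Its Stieltjes transform is $m_A(z)=p^{-1}\tr(A-zI)^{-1}$. Convergence of distributions means weak convergence.

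\section{Main Results}

The following are Theorems 2.1 and 2.2 of \cite{Wu}. The second is stated there for $y<1$.

\begin{theorem}[The i.i.d.\ case]\label{thm:iid}
Suppose that the $np$ coordinates of $X_1,\dots,X_n$ are independent copies of a centered random variable with unit variance and finite fourth moment, and that $p/n\to y\in(0,1)$. Then, with probability one, the ESD of $\frac12pK_n$ tends to the Mar\v{c}enko--Pastur law with density
\[
f_y(x)=\frac{\sqrt{(b-x)(x-a)}}{\pi xy}\,\mathbf 1_{[a,b]}(x),\qquad a=\tfrac12(1-\sqrt y)^2,\quad b=\tfrac12(1+\sqrt y)^2 .
\]
\end{theorem}

\begin{remark}
The statement in \cite{Wu} has $2\pi xy$ in the denominator. This is a misprint: the proof there ends with the density given above.
\end{remark}

\begin{theorem}[The independent component model]\label{thm:main}
Let $X_i=\mu+\Sigma^{1/2}Z_i$ for $1\le i\le n$, where the $np$ coordinates of $Z_1,\dots,Z_n$ are independent copies of a centered random variable with variance $\frac12$ and finite fourth moment. Suppose that the deterministic matrices $\Sigma$ are Hermitian and positive definite, that $\sup_n\|\Sigma\|<\infty$, and that the ESD $H_p$ of $\frac12\Sigma$ tends to $H$. Let $p/n\to y\in(0,\infty)$. Then, with probability one, the ESD of $\frac12(\tr\Sigma)K_n$ tends to a deterministic probability distribution $F$, and
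\begin{equation}\label{eq:MP}
m_F(z)=\int\frac{dH(\tau)}{\tau\,(1-y-yz\,m_F(z))-z},\qquad z\in\mathbb C^+ .
\end{equation}
\end{theorem}

\section{Proofs}
\subsection{Auxiliary Lemmas}

We need three standard facts. For a fixed $s>0$ and a positive semidefinite matrix $A$, write $R(A)=(A+sI)^{-1}$, so that $\|R(A)\|\le 1/s$.

\begin{lemma}[Resolvents]\label{lem:res}
Let $A,B$ be positive semidefinite $p\times p$ matrices and let $v$ be a vector. Then
\begin{gather}
|m_A(-s)-m_B(-s)|\le\frac{\|A-B\|_1}{ps^2},\label{eq:lip}\\
R(A+vv^*)v=\frac{R(A)v}{1+v^*R(A)v},\qquad \|R(A)-R(A+vv^*)\|_1\le\frac1s.\label{eq:rank}
\end{gather}
\end{lemma}

\begin{proof}
Taking the trace in $R(A)-R(B)=R(B)(B-A)R(A)$ gives \eqref{eq:lip}. For $B=A+vv^*$, applying this identity to $v$ gives the first part of \eqref{eq:rank}. Substituting that back, we get $R(A)-R(B)=R(A)vv^*R(A)/(1+v^*R(A)v)$, whose trace norm is $v^*R(A)^2v/(1+v^*R(A)v)\le1/s$.
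\end{proof}

\begin{lemma}[Quadratic forms]\label{lem:quad}
If $w$ has $p$ i.i.d.\ centered coordinates and $A$ is a deterministic Hermitian matrix, then
\[
\E\,|w^*Aw-\E\, w^*Aw|\le\big(2p\,\E|w_1|^4\big)^{1/2}\|A\| .
\]
\end{lemma}

\begin{proof}
The summands in
\[
w^*Aw-\E\, w^*Aw=\sum_ka_{kk}\big(|w_k|^2-\E|w_k|^2\big)+\sum_{k<l}2\operatorname{Re}(a_{kl}\bar w_kw_l)
\]
are pairwise orthogonal in $L^2$. The variance is therefore at most $2\,\E|w_1|^4\sum_{k,l}|a_{kl}|^2$, and $\sum_{k,l}|a_{kl}|^2\le p\|A\|^2$.
\end{proof}

\begin{lemma}[Bounded differences, McDiarmid \cite{McDiarmid}]\label{lem:bd}
Let $f_n$ be a real measurable function of $n$ independent random vectors that changes by at most $c/n$ when any one of them is altered. Then $\mathbb P(|f_n-\E f_n|\ge\varepsilon)\le2e^{-2n\varepsilon^2/c^2}$ for all $\varepsilon>0$. In particular, if $c$ does not depend on $n$, then $f_n-\E f_n\to0$ almost surely and in $L^1$.
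\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

Since $K_n$ does not depend on $\mu$, we take $\mu=0$. Fix $s>0$ and put
\[
t=\tr\Sigma=O(p),\qquad T=\tfrac12\Sigma=\E X_1X_1^*,\qquad M=\tfrac t2K_n,\qquad S=\frac1n\sum_{i=1}^nX_iX_i^* .
\]
Let $m_n=\E\, m_S(-s)$. Error terms may depend on $s$.

\medskip
\noindent\textbf{Step 1. Comparison in the trace norm}

Let $\bar X$ be the sample mean and $\hat S=\frac{n}{n-1}(S-\bar X\bar X^*)$ the unbiased sample covariance matrix. Since $\sum_{i<j}(X_i-X_j)(X_i-X_j)^*=n^2(S-\bar X\bar X^*)$, we have
\begin{equation}\label{eq:key}
M-\hat S=\frac1{n(n-1)}\sum_{i<j}\big(t-\|X_i-X_j\|^2\big)\,u_{ij}u_{ij}^* .
\end{equation}
Each $u_{ij}u_{ij}^*$ has trace norm at most one. Hence
\[
\E\|M-\hat S\|_1\le\tfrac12\,\E\,\big|t-\|X_1-X_2\|^2\big|=o(p),
\]
by Lemma~\ref{lem:quad} with $w=Z_1-Z_2$ and $A=\Sigma$, for which $\E\,w^*Aw=t$. Also $\hat S-S=(S-n\bar X\bar X^*)/(n-1)$ has expected trace norm at most $2\tr T/(n-1)=O(1)$. By \eqref{eq:lip}, it follows that $\E\,m_M(-s)-m_n\to0$.

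\medskip
\noindent\textbf{Step 2. Concentration}

Altering one observation affects $n-1$ summands in \eqref{eq:K}, so it moves $M$ by at most $2t/n$ in trace norm. By \eqref{eq:lip}, it changes $m_M(-s)$ by at most $2\|\Sigma\|/(ns^2)$. Lemma~\ref{lem:bd} and Step 1 give
\begin{equation}\label{eq:as}
m_M(-s)-m_n\to0\qquad\text{almost surely.}
\end{equation}
This completes the reduction to the sample covariance matrix.

\medskip
\noindent\textbf{Step 3. The limit of $m_n$}

Put
\[
G=R(S),\quad G_1=R\big(S-\tfrac1nX_1X_1^*\big),\quad q=\tfrac1nX_1^*G_1X_1,\quad \beta=\frac1{1+q},\quad\gamma_n=\E\beta .
\]
Then $G_1$ is independent of $X_1$, and $0<\beta\le1$. Lemma~\ref{lem:quad}, applied conditionally on $G_1$ with $w=Z_1$ and $A=\Sigma^{1/2}G_1\Sigma^{1/2}$, gives $\E|q-\frac1n\tr(TG_1)|\to0$. The variable $\frac1n\tr(TG_1)$ has mean $\E q$, and by \eqref{eq:rank} it changes by at most $2\|T\|/(ns)$ when one observation is altered. So $\E|q-\E q|\to0$ by Lemma~\ref{lem:bd}. As $\beta$ is a $1$-Lipschitz function of $q\ge0$,
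\begin{equation}\label{eq:beta}
\E|\beta-\gamma_n|\le2\,\E|q-\E q|\to0 .
\end{equation}

Symmetry among the observations and \eqref{eq:rank} give
\begin{equation}\label{eq:id}
I-s\,\E G=\E[GS]=\E[GX_1X_1^*]=\E[\beta\,G_1X_1X_1^*].
\end{equation}
We use this identity twice. First, its trace reads $p-ps\,m_n=n\,\E[\beta q]=n(1-\gamma_n)$, that is,
\begin{equation}\label{eq:gamma}
\gamma_n=1-\frac pn+\frac pn\,s\,m_n .
\end{equation}
Second, multiplying it by the deterministic matrix $D=R(\gamma_nT)$ and taking the trace gives
\[
\tr D-s\,\E\tr(GD)=\E[\beta\,X_1^*DG_1X_1].
\]
By \eqref{eq:beta} and Lemma~\ref{lem:quad}, replacing $\beta$ by $\gamma_n$ on the right costs at most
\[
s^{-2}\,\E\big[|\beta-\gamma_n|\,\|X_1\|^2\big]\le s^{-2}\Big(\tr T\cdot\E|\beta-\gamma_n|+\E\,\big|\|X_1\|^2-\tr T\big|\Big)=o(p).
\]
Moreover $\E[X_1^*DG_1X_1]=\E\tr(G_1TD)=\E\tr(GTD)+O(1)$, by independence and \eqref{eq:rank}. Thus $\tr D=\E\tr\big(G(sI+\gamma_nT)D\big)+o(p)=p\,m_n+o(p)$, which says that
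\begin{equation}\label{eq:approx}
m_n=\int\frac{dH_p(\tau)}{\tau\gamma_n+s}+o(1).
\end{equation}

The numbers $m_n$ lie in $[0,1/s]$, and all the $H_p$ are supported in one compact subinterval of $[0,\infty)$. By \eqref{eq:gamma} and \eqref{eq:approx}, every limit point $m$ of $(m_n)$ therefore satisfies
\begin{equation}\label{eq:real}
1-y+ysm\ge0,\qquad m=\int\frac{dH(\tau)}{\tau(1-y+ysm)+s}.
\end{equation}
On the half-line defined by the inequality, the integral is a nonincreasing function of $m$. Hence \eqref{eq:real} has exactly one solution $g(s)$, and $m_n\to g(s)$.

\medskip
\noindent\textbf{Step 4. The limiting distribution}

By \eqref{eq:as} and Step 3, with probability one $m_M(-s)\to g(s)$ for all rational $s>0$. Fix such an outcome. The distributions $F^M$ live on $[0,\infty)$ and have means $p^{-1}\tr M\le\|\Sigma\|/2$, so they are tight. Every subsequential limit $F$ has $m_F(-s)=g(s)$ for rational $s>0$. By the identity theorem, these values determine $m_F$, and hence $F$. So $F$ depends on neither the subsequence nor the outcome, and $F^M\to F$ almost surely.

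By \eqref{eq:real}, the equation in \eqref{eq:MP} holds at every negative rational $z$. Its denominator $d(\tau,z)=\tau(1-y-yz\,m_F(z))-z$ has no zero with $\tau\ge0$ and $z\in\Omega$. Indeed, $d(\tau,-s)\ge s$ for all $s>0$ by \eqref{eq:real} and continuity, while for nonreal $z$,
\[
\im d(\tau,z)=-\Big(1+\tau y\int\frac{\lambda\,dF(\lambda)}{|\lambda-z|^2}\Big)\im z\ne0 .
\]
Since $H$ has compact support, both sides of \eqref{eq:MP} are holomorphic on $\Omega$. By the identity theorem they agree there. \qed

\subsection{Relationship Between the Two Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
Dividing the observations by $\sqrt2$ leaves $K_n$ unchanged, so Theorem~\ref{thm:main} applies with $\Sigma=I$ and $H=\delta_{1/2}$. By \eqref{eq:MP}, $m=m_F(z)$ solves $yzm^2+(2z-1+y)m+2=0$, whose roots are
\[
\frac{1-y-2z\pm2\sqrt{(z-a)(z-b)}}{2yz}.
\]
For $z=x+i\varepsilon$ and $\varepsilon\downarrow0$, the absolute value of the imaginary part of either root tends to $\pi f_y(x)$, locally uniformly in $x>0$. Since $\im m_F(z)>0$, the inversion formula shows that $F$ has density $f_y$ on $(0,\infty)$. There is no atom at zero, because \eqref{eq:real} gives $F(\{0\})\le s\,m_F(-s)\le2s/(1-y)$ for all rational $s>0$.
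\end{proof}

\section{An Application to Data with Finite Variance}

Two of the questions raised in \cite{Wu} concern ratios $y\ge1$ and data without a fourth moment. Theorem~\ref{thm:main} covers $y\ge1$, and the same proof applies to all data with finite variance.

\begin{theorem}
Theorems~\ref{thm:iid} and~\ref{thm:main} remain true without the fourth moment assumption.
\end{theorem}

\begin{proof}
The fourth moment entered only through Lemma~\ref{lem:quad}, and each use of that lemma needed only a bound $o(p)\|A\|$, uniform in $A$. Such a bound is known to hold for any fixed centered law with finite variance $\sigma^2$ (compare \cite[Proposition 2.1]{Yaskov}). We include the argument. For $L>0$ let
\[
w_k'=w_k\mathbf 1_{\{|w_k|\le L\}}-\E\big[w_k\mathbf 1_{\{|w_k|\le L\}}\big],\qquad w''=w-w',\qquad \eta_L^2=\E\big[|w_1|^2\mathbf 1_{\{|w_1|>L\}}\big].
\]
Then $|w_k'|\le2L$, $\E\|w'\|^2\le p\sigma^2$ and $\E\|w''\|^2\le p\eta_L^2$. By the Cauchy--Schwarz inequality, the difference $w^*Aw-(w')^*Aw'=(w'')^*Aw+(w')^*Aw''$ has $L^1$ norm at most $2p\sigma\eta_L\|A\|$. Applying Lemma~\ref{lem:quad} to $w'$, we obtain
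\[
\E\,|w^*Aw-\E\,w^*Aw|\le\big(4p\sigma\eta_L+4L^2\sqrt{2p}\,\big)\|A\| .
\]
With $L=p^{1/8}$, the factor in parentheses is $o(p)$.
\end{proof}

\end{document}
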